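\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.} }{\hspace*{\fill}$\square$\par}

\begin{document}

\begin{center}
{\Large The Cost of a Single Price in a Dual Market Environment}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A firm uses one pool of inventory to serve an on-site market immediately and a long-distance market one period later. We ask how much it loses by charging the same dynamic price in both. Replenishment is constant, the markets share a demand curve, and shortages are backlogged. Demand noise is additive or multiplicative, bounded, i.i.d.\ over time, and of size $\sigma\to0$. Under mild regularity conditions, the long-run loss per period has order $\sigma^2$ if the on-site market is the larger one, $\sigma^{3/2}$ if the markets are equal in size, and $\sigma$ if the long-distance market is the larger one. We identify the leading constants and the crossover between these regimes. With equal markets, the optimal single price alternates between high and low in all but a vanishing fraction of periods. When the long-distance market is $\rho>1$ times as large as the on-site market, the loss falls to $o(\sigma)$ if and only if prices may differ in a fraction at least $(2-o(1))\log\rho/\log(1/\sigma)$ of the periods. In a discounted variant where long-distance customers pay when their orders fall due, the exponent of the loss varies continuously between $1$ and $2$.
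\end{abstract}

\section{Introduction}

This paper studies a firm that receives exogenous deliveries of one product and sells it in two markets. On-site customers take the product at once, while long-distance customers wait one period. Prices are the firm's only means of keeping inventory near its target. Chen, Fleischhacker and Katehakis \cite{CFK} introduced this model, both with a separate price for each market and with a common price. Our question is when one price can do the work of two.

Both practices are widespread. Cavallo \cite{Cav} finds that the online and store prices of large multichannel retailers coincide about 72\% of the time, while \cite{CFK} documents promotions confined to one channel. The usual reason to separate prices is that the two groups of customers differ in what they will pay. We remove that reason by giving both markets the same demand curve. Their waiting times still differ, and a second price can then help the firm manage uncertainty.

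The value of that help depends on which market is larger. Suppose that the long-distance market is $\rho$ times the size of the on-site market, and that the firm has one unit too many. A common discount that sells this unit on site also attracts $\rho$ long-distance orders, which leave the firm $\rho$ units short in the next period. Correcting that shortage creates a surplus of $\rho^2$ units, and so on. These corrections die out if $\rho<1$. If $\rho>1$ they grow, and the firm has to accept inventory errors that a second price would have removed.

The paper is organized as follows. Section~\ref{S_lit} discusses earlier work, and Section~\ref{S_model} states the model, in which replenishment is constant and demand noise is small and bounded. Section~\ref{S_main} contains the results. After the basic estimates of \S\ref{SS_basic}, we find in \S\ref{SS_one} the asymptotic loss from a single price for every market share, and show that equal shares lead to alternating prices. In \S\ref{SS_promo} we determine how often prices must differ to remove the first-order loss. Discounting is treated in \S\ref{SS_disc}. Section~\ref{S_concl} summarizes the managerial implications, and all proofs are in the Appendix.

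\section{Literature Review}\label{S_lit}

The closest study is \cite{CFK}, which extends the pricing and inventory models of \cite{CSL,FH} to two markets. Its treatment of equal prices concerns the monotonicity of the common price and the inventory level at which sales begin. It does not estimate the profit lost, and we know of no later work that does so for this model. We use the model of \cite{CFK} but none of its structural theorems.

Other comparisons of uniform and differentiated prices rest on customer behavior. Bergemann, Castro and Weintraub \cite{BCW} bound the loss from a uniform price across segments with different demand curves. Chen, Dai, Zhang and Zhang \cite{CDZZ} show that a uniform price can be optimal when customers search across channels. On the operational side, Harsha, Subramanian and Uichanco \cite{HSU} develop pricing policies for inventory shared among channels. Chen, Jasin and Duenyas \cite{CJD} show, in network revenue management, that adjusting only a few prices can capture much of the benefit of dynamic pricing. In our setting, a one-period difference in fulfillment can make one price inadequate even for a single resource.

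The growing corrections described above are an instance of a classical mechanism. Holbrook \cite{Hol} called it instrument instability: a policy instrument with a large lagged effect can explode when used to hit a target exactly. Sims \cite{Sims} studied optimal stable policies in that situation. In control theory it is the minimum-variance, or cheap control, problem for a non-minimum-phase system \cite{Ast,KS,Pet}. The dividing line $\rho=1$ and the Riccati equation in \S\ref{SS_basic} are what that linear-quadratic theory suggests, and we borrow both from it. The pricing model, however, has piecewise linear inventory costs, bounded prices, and noise that may depend on the price. Our lower bounds hold against all policies in the presence of these features. The linear growth of inventory costs is also what produces the intermediate exponents of \S\ref{SS_disc}. Lastly, the logarithmic accounting used in \S\ref{SS_promo} is in the spirit of data-rate theorems for unstable systems \cite{NE}.

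\section{The Basic Model}\label{S_model}

In each period $t=1,\dots,T$ the firm observes its inventory $I_t$, receives $q$ units, and posts prices $p_{s,t}$ (on site) and $p_{\ell,t}$ (long distance) from a compact interval. The mean demands are
\[
d_{s,t}=\theta\,d(p_{s,t}),\qquad d_{\ell,t}=(1-\theta)\,d(p_{\ell,t}),
\]
where $d(\cdot)\ge0$ is continuous and strictly decreasing. Thus $\theta\in(0,1)$ is the on-site share, and we put $\rho=(1-\theta)/\theta$. Let $p(\cdot)$ be the inverse of $d(\cdot)$ and let $R(d)=d\,p(d)$. The equal-price model of \cite{CFK} has this form, with $d(\cdot)$ linear.

The realized demands are
\[
D_{i,t}=d_{i,t}+\sigma n_{i,t}\xi_{i,t},\qquad n_{i,t}=1+\mu\,(d(p_{i,t})-q),\qquad i=s,\ell .
\]
We take $\mu=0$ for \emph{additive} noise and $\mu=1/q$ for \emph{multiplicative} noise. In the latter case $D_{i,t}$ is proportional to $d_{i,t}$. Write $w_t=\xi_{s,t}+\xi_{\ell,t}$.

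Unmet demand is backlogged. The cost $H(y)=c_hy^++c_py^-$, with $c_h,c_p>0$, is charged after on-site demand is subtracted and before long-distance demand is subtracted. Hence $I_{t+1}=I_t+q-D_{s,t}-D_{\ell,t}$, and the expected profit is
\[
\E\sum_{t=1}^T\Big[\theta R(d(p_{s,t}))+(1-\theta)R(d(p_{\ell,t}))-H(I_t+q-D_{s,t})\Big]+c_e\,\E\min\{0,I_{T+1}\},
\]
where $c_e\geq 0$ is a terminal shortage cost. A policy may use all past noise. There is no discounting until \S\ref{SS_disc}.

\begin{assumption}\label{A1}
The following conditions hold throughout.
\begin{enumerate}
\item $q$ lies in the interior of the range of $d(\cdot)$. The function $R$ is concave and twice differentiable at $q$, with $\gamma=-R''(q)/2>0$.
\item The pairs $(\xi_{s,t},\xi_{\ell,t})$ are i.i.d., bounded and have mean zero, and $v=\mathrm{Var}(w_t)>0$. The two components may be dependent.
\item $\xi_{s,t}$ has a density $f$ that is continuous and positive at its $c_p/(c_h+c_p)$ quantile $z$.
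\end{enumerate}
\end{assumption}

Fix $I_1$. Let $V^T$ be the optimal profit, and let $V^{u,T}$ be the optimal profit subject to $p_{s,t}=p_{\ell,t}$ for all $t$. The \emph{loss per period} $\Delta$ denotes any limit point of
\[
(V^T-V^{u,T})/T\qquad\text{as }T\to\infty .
\]
Our statements hold for every choice of limit point. Closing the long-distance market in period $T$, as in \cite{CFK}, changes profits by a bounded amount and does not affect $\Delta$. Without noise, the price $p^*=p(q)$ is long-run optimal in both markets, so the whole loss is due to uncertainty.

We always take $\sigma$ sufficiently small. The letters $c,C$ denote positive constants that do not depend on $\sigma$, $T$ or the policy, while $C_\sigma$ may depend on $\sigma$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $cb\le a\le Cb$.

\section{Structure and Cost of Optimal Policies}\label{S_main}

We first separate the inventory cost that both firms bear from the cost of controlling inventory through prices. We then compare the two firms.

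\subsection{Basic Properties}\label{SS_basic}

Define
\[
L=\E H(z-\xi_{s,t}),\qquad N(u)=\E H(u+z-\xi_{s,t})-L,\qquad \Gamma(a)=R(q)+R'(q)a-R(q+a).
\]
Here $\sigma L$ is the newsvendor cost of on-site demand, $N$ measures the cost of missing the newsvendor target, and $\Gamma$ measures the revenue lost by moving the price. Both functions are convex and nonnegative, and $N$ is Lipschitz. Near zero, $\Gamma(a)\sim\gamma a^2$ and
\[
N(u)\sim ku^2,\qquad k=(c_h+c_p)f(z)/2 .
\]
We measure inventory and mean demand in units of $\sigma$:
\[
X_t=\frac{I_t+(1-\theta)q}{\sigma}-z,\qquad A_t=\frac{d(p_{s,t})-q}{\sigma},\qquad B_t=\frac{d(p_{\ell,t})-q}{\sigma}.
\]
The feasible interval for $A_t$ and $B_t$ contains $[-c/\sigma,c/\sigma]$, and a single price means $A_t=B_t$. The dynamics are
\begin{equation}\label{dyn}
X_{t+1}=X_t-\theta A_t-(1-\theta)B_t-n_{s,t}\xi_{s,t}-n_{\ell,t}\xi_{\ell,t}.
\end{equation}
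Put $\theta'=\theta+\sigma\mu z$. Then $u_t=X_t-\theta'A_t$ is the amount by which the firm misses its newsvendor target. Let
\[
g_t=n_{s,t}N(u_t/n_{s,t})+\frac{\theta\Gamma(\sigma A_t)+(1-\theta)\Gamma(\sigma B_t)}{\sigma},\qquad
e_t=\sigma\mu L(1-\theta)(A_t-B_t),
\]
where the first term of $g_t$ is read as $H(u_t)$ if $n_{s,t}=0$.

Call a sequence of policies, one for each horizon, \emph{stable} if $\sum_{t\le T}\E g_t=O(T)$. We write $\av{Z}$ for the limit of $T^{-1}\sum_{t\le T}\E Z_t$, passing to a subsequence of horizons when necessary.

\begin{lemma}\label{L1}
\begin{itemize}
\item[(i)] $g_t\ge c\,[\min\{u_t^2,|u_t|\}+\sigma A_t^2+\sigma B_t^2]$ and $|e_t|\le g_t/2+C\sigma$.
\item[(ii)] A stable sequence earns $R(q)-\sigma L-\sigma\av{g+e}$ per period. It satisfies $\av{h(X_{t+1})-h(X_t)}=0$ for every Lipschitz function $h$.
\item[(iii)] Every sequence of policies that earns at least $V^{u,T}-1$ is stable.
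\end{itemize}
\end{lemma}

Let $g^*$ and $g^u$ be the values of $\av{g+e}$ under optimal policies with two prices and with one price. Lemma~\ref{L1} gives
\begin{equation}\label{gap}
\Delta=\sigma(g^u-g^*).
\end{equation}

\begin{lemma}\label{L2}
As $\sigma\to0$,
\[
g^*=\Big[\frac{\gamma v}{\theta}-\frac{(1-\theta)\mu^2L^2}{4\gamma\theta}\Big]\sigma+o(\sigma).
\]
Moreover, $|g^*|\le C\sigma$ uniformly for $\theta$ in compact subsets of $(0,1)$.
\end{lemma}

The policy that attains this expansion keeps the long-distance price constant and corrects every inventory error on site. For the single price, let
\begin{equation}\label{P}
r=\sqrt{(\theta-\tfrac12)^2+\gamma\sigma/k},\qquad P=k\,(r+\tfrac12-\theta).
\end{equation}
Thus $P$ is the positive root of the Riccati equation $P^2+(2\theta-1)kP=k\gamma\sigma$.

\begin{lemma}\label{L3}
For each $\varepsilon\in(0,1)$ and each compact set of shares $\theta\in(0,1)$, there are $P_0,C_\varepsilon,\sigma_0>0$ such that, for $\sigma\le\sigma_0$,
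\[
(1-\varepsilon)\,v\min\{P,P_0\}\le g^u\le(1+\varepsilon)\,vP+C_\varepsilon P^2 .
\]
\end{lemma}

\subsection{One Price for Both Markets}\label{SS_one}

When $\theta<1/2$, the root $P$ does not tend to zero, and the quadratic approximation of $N$ is no longer enough. We use the following benchmark problem:
\begin{equation}\label{Lambda}
\Lambda(\theta)=\inf\ \frac1J\sum_{t=1}^J\E N(\hat X_t-\theta\hat A_t),\qquad \hat X_1=-w_0,\quad \hat X_{t+1}=\hat X_t-\hat A_t-w_t .
\end{equation}
The infimum is over all $J\ge1$ and all bounded controls $\hat A_t$ that depend on the noise of periods $0,\dots,t-1$ and satisfy $\hat A_J=\hat X_J$. The value $\Lambda(\theta)$ does not depend on the demand curve, the price bounds or $\mu$.

\begin{theorem}\label{T1}
Fix $\theta$ and let $\sigma\to0$.
\begin{itemize}
\item[(i)] If $\theta>1/2$, then $\displaystyle \Delta\sim\frac{1-\theta}{\theta}\Big[\frac{\gamma v}{2\theta-1}+\frac{\mu^2L^2}{4\gamma}\Big]\sigma^2$.
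\item[(ii)] If $\theta=1/2$, then $\Delta\sim v\sqrt{k\gamma}\;\sigma^{3/2}$.
\item[(iii)] If $\theta<1/2$, then $\Delta\sim\Lambda(\theta)\,\sigma$, and $0<\Lambda(\theta)<\infty$.
\end{itemize}
\end{theorem}

The loss is therefore negligible relative to the newsvendor cost $\sigma L$ if and only if at least half of demand is on site. Additive and multiplicative noise give different leading constants only in case (i). The extra term arises because a firm with two prices can reduce on-site variance by shifting a little demand to the long-distance market.

The next theorem shows that the transition occupies a range of shares of width of order $\sqrt\sigma$.

\begin{theorem}\label{T2}
As $\sigma\to0$ and $\theta\to1/2$, at any relative rate,
\[
\Delta\sim\frac{kv\sigma}{2}\Big[1-2\theta+\sqrt{(1-2\theta)^2+4\gamma\sigma/k}\,\Big].
\]
Further, $\Lambda(\theta)\sim kv(1-2\theta)$ as $\theta\uparrow1/2$.
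\end{theorem}

\begin{example}
Let $R(d)=(10-0.5d)d$, $c_h=2$ and $c_p=5$. Let the noise be additive, with $\xi_{s,t}$ and $\xi_{\ell,t}$ independent and uniform on $[-1,1]$. Then $\gamma=1/2$, $k=7/4$ and $v=2/3$. The loss is asymptotic to $\sigma^2/2$ at $\theta=2/3$ and to $\sqrt{7/18}\,\sigma^{3/2}$ at $\theta=1/2$. As $\theta\uparrow1/2$, we have $\Lambda(\theta)\sim\frac76(1-2\theta)$.
\end{example}

\begin{remark}
Suppose that supply and mean demand are multiplied by $m$ while the noise has size $\sqrt m$. The loss is then $m\Delta$ evaluated at $\sigma=m^{-1/2}$. The three cases of Theorem~\ref{T1} give orders $1$, $m^{1/4}$ and $m^{1/2}$.
\end{remark}

At equal shares, the constraint also shapes the path of the optimal common price $p_t$.

\begin{theorem}\label{T3}
If $\theta=1/2$, then any optimal single-price policies satisfy
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\big[(p_t-p^*)(p_{t+1}-p^*)\ge0\big]\le C\sigma^{1/4}.
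\]
\end{theorem}

Nearly every markdown is thus followed by a markup, and conversely. This high-low pattern occurs although supply is constant, shocks are independent over time, and customers do not time their purchases.

\subsection{Occasional Market-Specific Prices}\label{SS_promo}

Call period $t$ \emph{split} if $p_{s,t}\ne p_{\ell,t}$. Define $\Delta_\phi$ as we defined $\Delta$, but replace $V^{u,T}$ by the supremum of profit over policies with at most $\phi T$ split periods in expectation. The firm may choose these periods adaptively. For $\rho>1$ put
\[
\phi_\sigma=\frac{2\log\rho}{\log(1/\sigma)} .
\]

\begin{theorem}\label{T4}
Fix $\theta<1/2$. There is $\phi_0>0$ such that, for small $\sigma$ and with constants independent of $\phi$,
\[
\Delta_\phi\asymp
\begin{cases}
\sigma\,(1-\phi/\phi_\sigma+\phi), & 0\le\phi\le\phi_\sigma,\\[2pt]
\sigma^2\,\phi\,\rho^{2/\phi}, & \phi_\sigma\le\phi\le\phi_0 .
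\end{cases}
\]
The upper bounds are attained with a calendar of split periods fixed in advance. In particular, if $\phi$ depends on $\sigma$, then $\Delta_\phi=o(\sigma)$ if and only if $\liminf_{\sigma\to0}\phi/\phi_\sigma\ge1$.
\end{theorem}

For $\phi\ge\phi_\sigma$, the policy lets the common price oscillate with growing amplitude while inventory stays on target. On each scheduled date it posts $p^*$ in the long-distance market and makes the whole correction on site. This resets the oscillation.

\subsection{Discounted Profit}\label{SS_disc}

Now let the horizon be infinite, with discount factor $\alpha\in(0,1)$. In \cite{CFK}, long-distance revenue is collected when the order is placed. Under discounting, this prepayment can justify different prices even without noise. To isolate the effect of uncertainty, we depart from \cite{CFK} and collect that revenue one period later, when the order falls due. The firm starts at the noiseless steady state $I_1=-(1-\theta)q$. Let $\Delta^\alpha$ be the total discounted profit lost by using one price.

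\begin{theorem}\label{T5}
Put $c_\alpha=(1-\alpha)R'(q)$. Suppose that $-c_h<c_\alpha<c_p$, and that part 3 of Assumption~\ref{A1} holds for the costs $c_h+c_\alpha$ and $c_p-c_\alpha$. For fixed $\alpha$ and $\theta$, as $\sigma\to0$:
\begin{itemize}
\item[(i)] If $\alpha\rho^2<1$, then $\Delta^\alpha=O(\sigma^2)$.
\item[(ii)] If $\alpha\rho^2=1$, then $\Delta^\alpha\asymp\sigma^2\log(1/\sigma)$.
\item[(iii)] If $\alpha\rho<1<\alpha\rho^2$, then $\Delta^\alpha\asymp\sigma^\nu$, where $\nu=\log(1/\alpha)/\log\rho\in(1,2)$.
\item[(iv)] If $\alpha\rho\ge1$, then $\Delta^\alpha\asymp\sigma$.
\end{itemize}
\end{theorem}

An inventory error postponed for $j$ periods grows by the factor $\rho^j$. Because $H$ grows linearly, its discounted cost changes by about $(\alpha\rho)^j$. In case (iii) postponement pays, and the best order is attained by postponing until the price swings are of constant size.

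\section{Discussion and Conclusion}\label{S_concl}

We have measured the profit that a firm gives up by charging one price in two markets with different waiting times. Table~\ref{Tab} summarizes the long-run results.

\begin{table}[ht]
\caption{A Single Price under Small Demand Noise}\label{Tab}
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Larger market & Order of loss & Implication\\
\hline
On-site & $\sigma^2$ & One price is optimal to first order.\\
Neither & $\sigma^{3/2}$ & The optimal single price alternates.\\
Long-distance & $\sigma$ & Prices should differ in a fraction $\phi_\sigma$ of periods or more.\\
\hline
\end{tabular}
\end{center}
\end{table}

For a retailer that ships online orders from store inventory, a promise of equal prices can be inexpensive at first and become costly once online sales overtake store sales. No change in willingness to pay is needed for this to happen. To first order, the cost can be recovered through occasional on-site price adjustments on dates announced in advance.

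These conclusions are for small bounded noise, constant replenishment and full backlogging. We have no closed form for $\Lambda(\theta)$, and Theorems~\ref{T4} and~\ref{T5} give the order of the loss but not its leading constant. Lost sales and irregular deliveries remain to be studied.

\appendix
\section{Appendix: Proofs}

We omit the index $t$ when possible and write $X'$ for $X_{t+1}$. In one-period inequalities, $\E$ is conditional on the past and the current decision. Let $\eta=\gamma\sigma$. Let $W$ bound $|n_s\xi_s|+|n_\ell\xi_\ell|$ over all feasible prices; in particular $|w|\le W$. Under a single price we write $n=n_s=n_\ell$. We will use three observations.

\emph{Resetting.} The \emph{reset rule} takes $A=B$ equal to the feasible value nearest to $X$. While $X$ is infeasible, this reduces $|X|$ by at least $c/\sigma-W\ge1$. After at most $C_\sigma$ periods, it therefore keeps $|X|\le W$ and $g\le C$. All policies constructed for long-run upper bounds begin in this way, so we may start them from $|X|\le W$.

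\emph{Moderate decisions.} Given $\lambda\in(0,1)$, call a decision \emph{moderate} if $|\sigma A|,|\sigma B|\le a_0$. Choose $a_0>0$ so small that $\Gamma(a)\ge\lambda\gamma a^2$ for $|a|\le a_0$, and that moderate decisions have $0<n_s\le1/\lambda$ and $\mathrm{Var}(n_s\xi_s+n_\ell\xi_\ell)\ge\lambda v$. By convexity, there is $\delta_0>0$ with $N(u)\ge\lambda k\min\{u^2,\delta_0|u|\}$ for all $u$. Hence $N(u)\ge2su-s^2/(\lambda k)$ whenever $|s|\le\lambda k\delta_0/2$. For any sufficiently small $\delta>0$, moderate decisions thus satisfy
\begin{equation}\label{dual}
n_sN(u/n_s)\ge2su-\frac{s^2}{\lambda^2k}\qquad\text{for all }u\text{ and all }|s|\le\delta .
\end{equation}

\emph{Single-price dynamics.} If $A=B$, then \eqref{dyn} can be written as
\begin{equation}\label{zero}
X'=-\rho X-w+\zeta,\qquad \zeta=(u+\sigma\mu zA)/\theta-\sigma\mu Aw .
\end{equation}
Put $\bar\zeta=C(|u|+\sigma|A|)$, with $C$ so large that $\bar\zeta\ge\max\{|\zeta|,|u|\}$. This bound is known when the decision is made. Lemma~\ref{L1}(i) gives
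\begin{equation}\label{zeta}
\bar\zeta\le C(g+\sqrt g),\qquad\text{and hence}\qquad\bar\zeta\le\delta+C_\delta\,g\quad\text{for each }\delta>0 .
\end{equation}

\begin{pf}{Lemma~\ref{L1}}
\emph{Part (i).} The factor $n_s$ lies in a fixed interval $[0,\bar n]$. Since $N$ is convex and $N(0)=0$, the function $n\mapsto nN(u/n)$ is nonincreasing. Thus $n_sN(u/n_s)\ge\bar nN(u/\bar n)\ge c\min\{u^2,|u|\}$. Convexity and compactness give $ca^2\le\Gamma(a)\le Ca^2$ for feasible $a$. This proves the first bound, and the second follows from the arithmetic-geometric mean inequality.

\emph{Part (ii).} We have $I_t+q-D_{s,t}=\sigma[u+n_s(z-\xi_s)]$, so
\begin{equation}\label{hold}
\E H(I_t+q-D_{s,t})=\sigma L+\sigma^2\mu LA+\sigma n_sN(u/n_s).
\end{equation}
The expected profit of the period is therefore
\[
R(q)-\sigma L-\sigma(g+e)+\sigma\,(R'(q)-\sigma\mu L)\,(\theta A+(1-\theta)B).
\]
By \eqref{dyn}, the last factor equals $\E(X-X')$, and its sum telescopes.

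Let $G_T=\sum_{t\le T}\E g_t$. Since $|X'-X|\le C_\sigma$ and $|X|\le|u|+|A|\le C_\sigma(1+g)$, we have $X'^2-X^2\le C_\sigma(1+g)$. Summing gives $\E|X_{T+1}|\le C_\sigma\sqrt{T+G_T}$. The total profit thus differs from
\[
T(R(q)-\sigma L)-\sigma\sum_{t\le T}\E(g_t+e_t)
\]
by at most $C_\sigma\sqrt{T+G_T}$. For a stable sequence, both this error and $\E|X_{T+1}|$ are $o(T)$, which proves (ii).

\emph{Part (iii).} The reset rule shows that $V^{u,T}\ge-C_\sigma T$. By (i) and the last estimate, any policy earns at most $CT-\sigma G_T/2+C_\sigma\sqrt{T+G_T}$. Together these bounds force $G_T\le C_\sigma T$.
\end{pf}

\begin{pf}{Lemma~\ref{L2}}
Put $B_0=\mu L/(2\gamma)$, $A_0=-\rho B_0$ and $b=\rho\mu^2L^2/(4\gamma)$. For $0<\lambda\le1$, completing squares gives
\begin{equation}\label{square}
\lambda\eta[\theta A^2+(1-\theta)B^2]+e
=\lambda\eta\big[\theta(A-A_0/\lambda)^2+(1-\theta)(B-B_0/\lambda)^2\big]-\sigma b/\lambda .
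\end{equation}

\emph{Upper bound.} Take $A=X/\theta'$ and $B=B_0$. Then $u=0$ and $X'=\theta A_0-w+O(\sigma)(1+|X|)$. So $X$ stays bounded, the policy is feasible, and $A_{t+1}=A_0-w_t/\theta+O(\sigma)$. Equation \eqref{square} with $\lambda=1$ yields $\av{g+e}=\eta v/\theta-\sigma b+o(\sigma)$. This policy and Lemma~\ref{L1}(i) also give $|g^*|\le C\sigma$, uniformly on compact sets of shares.

\emph{Lower bound.} Fix $\lambda<1$, and set
\[
Q=\lambda^2\eta/\theta,\qquad X^0=\theta'A_0/\lambda,\qquad h(X)=Q\min\{(X-X^0)^2,9W^2\}.
\]
We claim that every decision satisfies
\begin{equation}\label{ver2}
g+e+\E h(X')-h(X)\ge\lambda Qv-\sigma b/\lambda .
\end{equation}
If the decision is not moderate, then $g+e\ge c/\sigma-C\sigma$, and the claim is immediate. Otherwise let $s/Q$ be the point of $[-3W,3W]$ nearest to $X-X^0$. For small $\sigma$ we have $|s|\le\delta$, so \eqref{dual} and \eqref{square} give
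\[
g+e+\frac{\sigma b}{\lambda}\ge2s(X-X^0)-s^2\Big[\frac1{\lambda^2k}+\frac{\theta'^2}{\lambda\eta\theta}\Big]\ge2s(X-X^0)-\frac{s^2}{Q}\ge h(X).
\]
If $|\E X'-X^0|\le2W$, then $X'$ lies in the quadratic range of $h$. If not, then $h(X')\ge QW^2$. In both cases $\E h(X')\ge Q\,\mathrm{Var}(X')\ge\lambda Qv$. This proves \eqref{ver2}. Now average it using Lemma~\ref{L1}(ii), divide by $\sigma$, and let $\sigma\to0$ and then $\lambda\to1$.
\end{pf}

\begin{pf}{Lemma~\ref{L3}}
We have $\partial_\theta\log P=-1/r$ and $r\ge c\sqrt\sigma$. Replacing $\theta$ by $\theta'$ in \eqref{P} therefore multiplies $P$ by $1+O(\sqrt\sigma)$, and we make this replacement throughout the proof. Put $K=2/(1+2r)\in[1/2,2)$. Since $P/k=r+\frac12-\theta'$ and $\eta/P=r-\frac12+\theta'$,
\begin{equation}\label{ric}
1-\theta'K=\frac{KP}{k},\qquad 1-(1-\theta')K=\frac{K\eta}{P},\qquad 2-K=2rK=K\Big(\frac Pk+\frac\eta P\Big).
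\end{equation}

\emph{Upper bound.} Take $A=B=KX$, so that $X'=(1-K)X-nw$. By induction, $|X|\le W/(1-|1-K|)\le C/r$ and $|\sigma A|\le C\sqrt\sigma$. In particular the policy is feasible and $n=1+O(\sqrt\sigma)$. Apart from a decaying initial term, $X_t$ is a sum of bounded martingale differences with weights $(1-K)^j$. Orthogonality and the Azuma--Hoeffding inequality give, respectively,
\[
\av{X^2}\le\frac{(1+C\sqrt\sigma)\,v}{K(2-K)},\qquad\av{X^4}\le\frac C{r^2}.
\]
For small $\sigma$ we have $g\le(1+\varepsilon/2)(ku^2+\eta A^2)+C_\varepsilon u^4$. By \eqref{ric}, $u=KPX/k$ and $ku^2+\eta A^2=PK(2-K)X^2$. Hence $\av g\le(1+\varepsilon)vP+C_\varepsilon P^4/r^2$. The upper bound follows because $P\le2kr$.

\emph{Lower bound.} Choose $\lambda<1$ with $\lambda^4\ge1-\varepsilon$. Take $c_0>0$ such that $g\ge c_0\sigma A^2$, and take $\delta\le c_0a_0/2$ in \eqref{dual}. With $P_0$ to be chosen, put $Q=\min\{\lambda^3P,P_0\}$ and
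\[
h(X)=\max_{|s|\le\delta/2}\,(2sX-s^2/Q).
\]
This function is even, convex and $\delta$-Lipschitz. It equals $QX^2$ for $|X|\le M$, where $M=\delta/(2Q)$. By Lemma~\ref{L1}(ii), it suffices to prove that every single-price decision satisfies
\begin{equation}\label{ver1}
g+\E h(X')-h(X)\ge\lambda Qv .
\end{equation}
Let $Z=X-A$. By Jensen's inequality, $\E h(X')\ge h(Z)$. If the decision is not moderate, the left side of \eqref{ver1} is at least $c_0a_0|A|-\delta|A|\ge c_0a_0^2/(2\sigma)$, which suffices for small $\sigma$.

Suppose that the decision is moderate, and let $s$ attain the maximum that defines $h(X)$. Then
\begin{align*}
nN(u/n)&\ge2Ks(X-\theta'A)-K^2s^2/(\lambda^2k),\\
\Gamma(\sigma A)/\sigma&\ge2(K\eta/P)sA-K^2\eta s^2/(\lambda^2P^2),\\
h(Z)&\ge2(1-K)s(X-A)-(1-K)^2s^2/Q .
\end{align*}
Add these inequalities and subtract $h(X)=2sX-s^2/Q$. By \eqref{ric}, the terms in $X$ and $A$ cancel, and we obtain
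\begin{equation}\label{slack}
g+h(Z)-h(X)\ge s^2K(2-K)\Big[\frac1Q-\frac1{\lambda^2P}\Big]\ge\frac{(1-\lambda)s^2}{4k}.
\end{equation}
The last step uses $Q\le\lambda^3P$ and $K(2-K)/P\ge K^2/k$. Three cases cover all possibilities.
\begin{itemize}
\item[a)] $|Z|\le M/2$. For small $P_0$ we have $W\le M/2$, so $\E h(X')\ge h(Z)+\lambda Qv$. Together with \eqref{slack}, this gives \eqref{ver1}.
\item[b)] $|X|\ge M/4$. Then $|s|\ge\delta/8$, and the right side of \eqref{slack} exceeds $P_0v$ for small $P_0$.
\item[c)] $|X|<M/4$ and $|Z|>M/2$. Then $h(Z)-h(X)\ge3\delta^2/(64Q)$, which exceeds $P_0v$ for small $P_0$.
\end{itemize}
These requirements on $P_0$ do not involve $\sigma$, and all constants are uniform on compact sets of shares.
\end{pf}

\begin{pf}{Theorem~\ref{T1}}
If $\theta>1/2$, then $P\sim\gamma\sigma/(2\theta-1)$. If $\theta=1/2$, then $P=\sqrt{k\gamma\sigma}$. In both cases Lemma~\ref{L3} gives $g^u\sim vP$. Parts (i) and (ii) follow from \eqref{gap} and Lemma~\ref{L2}.

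Let $\theta<1/2$. Then $P\to k(1-2\theta)>0$, so $c\le g^u\le C$ by Lemma~\ref{L3}. It remains to show that $g^u\to\Lambda(\theta)$. Couple the single-price system with the system \eqref{Lambda} by using the same noise and imposing
\begin{equation}\label{couple}
\hat X_t-\hat A_t=X_t-A_t .
\end{equation}
Then $\hat X_{t+1}-X_{t+1}=\sigma\mu A_tw_t$ and
\[
\hat X_t-\theta\hat A_t=u_t+(1-\theta)(\hat X_t-X_t)+\sigma\mu zA_t .
\]
The function $nN(u/n)=\E H(u+n(z-\xi_s))-nL$ is Lipschitz in $(u,n)$. After the first period we therefore have
\begin{equation}\label{close}
\big|N(\hat X_t-\theta\hat A_t)-n_tN(u_t/n_t)\big|\le C\sigma(|A_{t-1}|+|A_t|).
\end{equation}

First take any control admissible in \eqref{Lambda}. It ends with $\hat X_{J+1}=-w_J$, so it can be repeated indefinitely. Define $A_t$ by \eqref{couple}. Then $|A_{t+1}|\le\sup|\hat A|+C\sigma|A_t|$, so $A_t$ is bounded uniformly in small $\sigma$ and is feasible. By \eqref{close}, $\av g$ equals the benchmark cost of the chosen control up to $O(\sigma)$. Hence $\limsup g^u\le\Lambda(\theta)$.

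Conversely, take an optimal single-price policy for horizon $T$. Define $\hat A_t$ by \eqref{couple} for $t\le T$, and set $\hat A_{T+1}=\hat X_{T+1}$. This control is admissible with $J=T+1$. Its first period costs at most $C_\sigma$, and its last period costs at most $C\,\E|\hat X_{T+1}|=o(T)$. So \eqref{close} gives $\Lambda(\theta)\le g^u+C\sigma\av{|A|}$. Finally, $\sigma\av{A^2}\le Cg^u\le C$, so the last term is $O(\sqrt\sigma)$.
\end{pf}

\begin{pf}{Theorem~\ref{T2}}
Here $r\to0$. Thus $P\le2kr\to0$, while $P/\sigma\ge\gamma/(2r)\to\infty$. Lemmas~\ref{L2} and~\ref{L3} give $g^u\sim vP$ and $g^*=o(P)$, so $\Delta\sim\sigma vP$. For the second statement, let $\sigma\to0$ in Lemma~\ref{L3}, then let $\theta\uparrow1/2$, and then let $\varepsilon\to0$.
\end{pf}

\begin{pf}{Theorem~\ref{T3}}
Lemma~\ref{L3} gives $\av g\le C\sqrt\sigma$, so $\av{\bar\zeta}\le C\sigma^{1/4}$ by \eqref{zeta}. Put $M=2W+2$. Let $h(X)=X^2$ for $|X|\le M$, and $h(X)=2M|X|-M^2$ otherwise. This function is even, convex and $2M$-Lipschitz. By \eqref{zero} with $\rho=1$,
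\[
\E h(X')\ge\E h(X+w)-2M\bar\zeta\ge h(X)+v\,\mathbf 1\{|X|\le W+2\}-2M\bar\zeta .
\]
Averaging shows that $|X_t|\le W+2$ in an expected fraction $O(\sigma^{1/4})$ of periods. By Markov's inequality, the same bound applies to the events $\bar\zeta_t>1$ and $\bar\zeta_{t+1}>1$.

Outside these three events, \eqref{zero} shows that $X_t$ and $X_{t+1}$ have opposite signs and absolute values greater than $1$. Also $|u_t|,|u_{t+1}|\le1$. Since $A=(X-u)/\theta'$, we get $A_tA_{t+1}<0$. The result follows because $d(\cdot)$ is strictly decreasing.
\end{pf}

\begin{pf}{Theorem~\ref{T4}}
Put $\bar\phi=\max\{\phi,\phi_\sigma\}$ and
\[
\Omega=\sigma\rho^{2/\bar\phi}\,(1-\phi/\bar\phi+\phi).
\]
We have $\sigma\rho^{2/\bar\phi}\le1$, with equality when $\phi\le\phi_\sigma$. The claim is that $\Delta_\phi\asymp\sigma\Omega$. The ratio $\Omega/\sigma\ge\bar\phi\rho^{2/\bar\phi}$ exceeds any given constant when $\phi_0$ and $\sigma$ are small. The $O(\sigma)$ terms in Lemmas~\ref{L1}(i) and~\ref{L2} can therefore be absorbed. It suffices to show that every stable sequence within the budget has $\av g\ge c\Omega$, and that some such sequence has $\av g\le C\Omega$.

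\emph{Upper bound.} Use cycles of length $J=\lceil1/\bar\phi\rceil$, each starting from $|X|\le W+1$. Take $A=X/\theta'$ throughout, so that $u=0$. Take $B=A$ in the first $J-1$ periods and $B=0$ in the last. In the first $J-1$ periods, $|X'|\le(\rho+C\sigma)|X|+W$. Since $J=O(\log(1/\sigma))$, the $j$th period has $|X|\le C\rho^j\le C/\sqrt\sigma$. The prices are thus feasible. The last period ends with $|X'|\le C\sigma|X|+W\le W+1$, so another cycle can begin. The sum of $g$ over a cycle is at most $C\sigma\rho^{2J}$.

Run $\lfloor\phi T\rfloor$ cycles, or as many as fit if that is fewer, and then use the reset rule. At most $(1-\phi/\bar\phi)T+C_\sigma$ periods lie outside the cycles. Hence
\[
\av g\le C\phi\,\sigma\rho^{2/\bar\phi}+C(1-\phi/\bar\phi)\le C\Omega .
\]

\emph{Lower bound.} Put $b=(W+1)/(\rho-1)$ and $M=\rho(b+1)+W+1$. Define the nonnegative Lipschitz function
\[
\psi(X)=\log\max\{|X|-b,1\}+\frac{2\log\rho}{v}\min\{X^2,M^2\}.
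\]
Consider a period that is not split. Suppose first that $|\zeta|\le\delta$ surely in \eqref{zero}, where $\delta=\min\{1,v/(4M)\}$.
\begin{itemize}
\item[a)] If $|X|\ge b+1$, then $|X'|-b\ge\rho(|X|-b)$. The first term of $\psi$ rises by at least $\log\rho$, and the second does not fall.
\item[b)] If $|X|<b+1$, the first term does not fall. Also $|X'|\le M$, and
$\E X'^2\ge\E(\rho X+w)^2-2M\delta\ge X^2+v/2$.
\end{itemize}
In both cases $\E\psi(X')-\psi(X)\ge\log\rho$. For general $\zeta$, apply this argument to its truncation to $[-\delta,\delta]$. The Lipschitz property and \eqref{zeta} then give
\[
\E\psi(X')-\psi(X)\ge\log\rho-C(\bar\zeta-\delta)^+\ge\log\rho-Cg .
\]
In a split period we use $\psi(X')\ge0$. For any $S\ge1$,
\[
\psi(X)\le C+|u|+\log(1+|A|)\le C+|u|+\log S+\frac{|A|}{S}\le C+\log S+Cg\Big(1+\frac1{\sigma S^2}\Big).
\]
So there is a constant $C_1$, independent of $S$ and $\phi$, such that in every period
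\[
\E\psi(X')-\psi(X)\ge\log\rho-(C_1+\log S)\,\mathbf 1\{A\ne B\}-C_1g\Big(1+\frac1{\sigma S^2}\Big).
\]
Take $S=\rho^{1/\bar\phi}\exp(-C_1-1)$, which is at least $1$ when $\phi_0$ and $\sigma$ are small. Averaging gives
\[
C_1\Big(1+\frac1{\sigma S^2}\Big)\av g\ge(1-\phi/\bar\phi)\log\rho+\phi .
\]
Since $\sigma S^2\asymp\sigma\rho^{2/\bar\phi}\le1$, we conclude that $\av g\ge c\Omega$.

The last statement of the theorem follows from the estimate for $\phi\le\phi_\sigma$, because $\phi_\sigma\to0$ and the optimal profit is nondecreasing in $\phi$.
\end{pf}

\begin{pf}{Theorem~\ref{T5}}
Let $Y_t=I_t+q-D_{s,t}$. Then $\E Y_1=-\sigma\theta\,\E A_1$ and $\E(Y_{t+1}-Y_t)=-\sigma\E[\theta A_{t+1}+(1-\theta)B_t]$. Summation by parts gives
\[
\sigma\sum_{t\ge1}\alpha^{t-1}\E[\theta A_t+\alpha(1-\theta)B_t]=-(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\E Y_t .
\]
The linear part of revenue can therefore be absorbed by replacing $H(y)$ with $H(y)+c_\alpha y$. Define $z$, $L$, $N$, $X_t$, $u_t$ and $g_t$ using this new cost, so that $X_1=-z$. By \eqref{hold} and Lemma~\ref{L1}(i), profit equals a constant independent of the policy minus $\sigma\sum_t\alpha^{t-1}\E\tilde g_t$, where
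\[
\alpha g_t/2-C\sigma\le\tilde g_t\le2g_t+C\sigma .
\]
With two prices, the policy $A=X/\theta'$, $B=0$ keeps $g_t\le C\sigma$. Let $G$ be the infimum of $\sum_t\alpha^{t-1}\E g_t$ over single-price policies. It follows that
\begin{equation}\label{disc}
c\sigma G-C\sigma^2\le\Delta^\alpha\le C\sigma G+C\sigma^2 .
\end{equation}

\emph{Upper bounds.} The reset rule gives $G\le C$, which settles case (iv). In the other cases let $\varrho=\rho$ if $\rho>1$, and otherwise choose $\varrho>1$ with $\alpha\varrho^2<1$. Use cycles of length $J=\lfloor\log(c_1/\sigma)/\log\varrho\rfloor$. Take $A=B=X/\theta'$ in the first $J-1$ periods and $A=B=X$ in the last. The $j$th period has $|X|\le C\varrho^j$, so the prices are feasible if the constant $c_1$ is small. Since $\varrho^J\asymp1/\sigma$,
\[
G\le C\sigma\sum_{j\le J}(\alpha\varrho^2)^j+C(\alpha\varrho)^J\le C\sigma\sum_{j\le J}(\alpha\varrho^2)^j .
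\]
This is $O(\sigma)$, $O(\sigma\log(1/\sigma))$ and $O(\sigma^{\nu-1})$ in cases (i), (ii) and (iii), respectively.

\emph{Lower bounds.} Let $\alpha\rho^2\ge1$. With the costs $g_t$ held fixed, $G$ is nondecreasing in $\alpha$. Case (iv) therefore reduces to $\alpha=1/\rho$, and we may assume that $\alpha\rho\le1$. Fix a single-price policy with discounted cost $G'$, and an integer $J\ge2$. Put
\[
b=\min_x\E|x+w|>0,\qquad U=\sum_{t=1}^J\rho^{2-t}\,\E\bar\zeta_t .
\]
By \eqref{zero} and Jensen's inequality, $\E|X_2|\ge b-\E\bar\zeta_1$ and $\E|X_{t+1}|\ge\rho\,\E|X_t|-\E\bar\zeta_t$. For $2\le t\le J$ we thus have $\E|X_t|\ge(b-U)\rho^{t-2}$. Also $\E|u_t|\le U\rho^{t-2}$, and hence $\E|A_t|\ge(b-2U)\rho^{t-2}$.

If $U\le b/4$, Lemma~\ref{L1}(i) gives $G'\ge c\sigma\sum_{t=2}^J(\alpha\rho^2)^t$. If $U>b/4$, we use \eqref{zeta} to write $U\le C\delta+C_\delta(\alpha\rho)^{-J}G'$. Choosing $\delta$ with $C\delta\le b/8$ gives $G'\ge c(\alpha\rho)^J$. Therefore
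\[
G\ge c\min\Big\{\sigma\sum_{t=2}^J(\alpha\rho^2)^t,\ (\alpha\rho)^J\Big\}.
\]
If $\alpha\rho^2>1$, choose $J$ with $\rho^J\asymp1/\sigma$. Both terms then have order $\sigma^{\nu-1}$, where $\nu=1$ in case (iv). If $\alpha\rho^2=1$, choose $J$ with $\rho^J\asymp1/\sqrt\sigma$. The two terms then have orders $\sigma\log(1/\sigma)$ and $\sqrt\sigma$. In each case $G/\sigma\to\infty$, so \eqref{disc} completes the proof.
\end{pf}

\end{document}
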